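# Fool's Gold: Unlabeled Data Cannot Efficiently Replace the Model-X Assumption in Transformation Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X methods control the false discovery rate (FDR) without knowing the link function, provided that the covariate distribution is known. In practice this distribution is learned, ideally from unlabeled data. We determine how far unlabeled data can replace it when selecting linear transformations of the coefficients in a monotone single-index model. We require FDR control under every covariate distribution and measure power on Gaussian ones. Suppose there are $n$ labeled observations, $p$ covariates and $k$ signals. Up to logarithmic factors, $p\min(n,p)/k$ observations of the covariates are necessary and sufficient to recover the Model-X detection rate $n^{-1/2}$. For efficient procedures, no polynomial number is sufficient. Assuming the hardness of continuous learning with errors, every valid polynomial-time procedure loses a factor of essentially $\sqrt{\min(n,p)/k}$ in effect size, even when the data follow a probit model with independent normal covariates. A polynomial-time procedure shows that this factor is sharp.

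## 1 Introduction

A regression analysis often ends with a list of claims: this coefficient is positive, those two coefficients differ. The false discovery rate of Benjamini and Hochberg (1995) measures how far such a list can be trusted. In linear models with a fixed design, knockoffs control it in finite samples, sign errors included (Barber and Candès, 2015, 2019). Split Knockoffs do the same for linear transformations of the coefficients (Cao, Sun and Yao, 2024a,b).

Beyond linear models, Candès et al. (2018) traded knowledge of the response for knowledge of the covariate distribution $P_X$. Cao, Lin, Sun and Yao (2025) carried this Model-X approach over to transformation selection, in the model
$$
\mathbb E(Y\mid X)=f(X\beta^*),\qquad \gamma^*=D\beta^*. \tag{1}
$$
Here the link $f$ is unknown and $D\in\mathbb R^{m\times p}$ is given. When $P_X$ is also unknown, they propose to estimate it, with unlabeled data if available.

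However, existing guarantees for an estimated $P_X$ depend on assumptions about $P_X$. Robustness bounds require an accurate estimate (Barber, Candès and Samworth, 2020), and conditional knockoffs require a parametric family (Huang and Janson, 2020). With no structure at all, conditional independence cannot be tested (Shah and Peters, 2020). Model (1) does have structure, so it raises a question that the last result does not answer. *Can unlabeled data replace the Model-X assumption when nothing is assumed about $P_X$?*

We answer this question for monotone links. Let $N$ be the number of unlabeled observations, and put
$$
r_n=\min\{1,\sqrt{p/n}\}.
$$
The table gives the effect size at which a valid procedure can turn $k$ signals into $k/2$ discoveries. It refers to Gaussian covariates and weakly correlated contrasts. Logarithmic factors are omitted, as is an arbitrarily small power of $p$ in the last row.

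| Resources | Critical effect size |
|---|---|
| $P_X$ known, polynomial time | $1/\sqrt n$ |
| $P_X$ unknown, unlimited computation | $1/\sqrt n+r_n\sqrt{p/(kN)}$ |
| $P_X$ unknown, polynomial time, $N$ any large polynomial | $r_n/\sqrt k$ |

For example, take $n=p$ and one signal. An effect of size $p^{-0.49}$ is easily found when $P_X$ is known. It can also be found from $p^2$ unlabeled observations by exhaustive search. In polynomial time, an effect as large as $p^{-0.01}$ can be missed even with $p^{100}$ unlabeled observations. The effects are easy to estimate in all three cases. The difficulty lies in ruling out that a hidden irregularity of $P_X$ produced them.

Several earlier results are related. Balabdaoui, Groeneboom and Hendrickx (2019) obtain root-$n$ estimators in (1), in fixed dimension and under smoothness conditions. Hore et al. (2025) test conditional independence in finite samples under monotonicity in a known order, whereas the order in (1) depends on $\beta^*$. Cai and Guo (2017) found a statistical gap between known and unknown designs in sparse linear regression. Computational barriers are known for learning periodic links (Song, Zadik and Bruna, 2021) and, for statistical query algorithms, for robust confidence sets (Diakonikolas et al., 2026). Asking for validity everywhere and power on a benchmark follows the testable learning framework of Rubinfeld and Vasilyan (2023).

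Section 2 constructs two procedures, and Section 3 states their guarantees. Section 4 gives the matching lower bounds, including our main result, Theorem 4.2. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Setting and Effect Sizes

We observe $n$ independent copies of $(X,Y)$ and $N\ge n$ further independent copies of the row vector $X\in\mathbb R^p$. We assume (1), with $Y\in[-1,1]$ and a nondecreasing $f:\mathbb R\to[-1,1]$. Nothing is assumed about $P_X$ or about the smoothness of $f$. An unbounded response whose conditional law depends only on $X\beta^*$, and increases stochastically with it, fits this setting after any bounded increasing transformation. The rows $D_j$ of $D$ are nonzero.

A procedure returns a set $\widehat S$ and signs $\widehat{\mathrm{sign}}_j\in\{\pm1\}$. Its directional false discovery proportion is
$$
\mathrm{FDP}=\frac{|\{j\in\widehat S:\widehat{\mathrm{sign}}_j\ne\mathrm{sign}(\gamma^*_j)\}|}{|\widehat S|\vee1}.
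$$
The procedure is **valid at level $q$** if $\mathbb E\,\mathrm{FDP}\le q$ for every distribution above and every pair $(f,\beta^*)$ representing it.

Power is measured on **Gaussian instances**, where $X\sim\mathcal N(0,\Sigma)$ with an unknown $\Sigma\succ0$. On such an instance, $\theta^*=\Sigma^{-1}\mathbb E(X^\top Y)$ is a nonnegative multiple of $\beta^*$, as follows by conditioning on $X\beta^*$ (Brillinger, 1982). The effect size of contrast $j$ is
$$
\delta_j=D_j\theta^*/\omega_j,\qquad \omega_j^2=D_j\Sigma^{-1}D_j^\top .
$$
Let $\Lambda$ be the largest eigenvalue of the correlation matrix with entries $D_j\Sigma^{-1}D_l^\top/(\omega_j\omega_l)$, and put $\Lambda_k=\min(\Lambda,k)$. For a well-conditioned $\Sigma$, $\Lambda$ is bounded when $D$ is the identity, the first-difference operator, or the two stacked.

Fix $0<\alpha\le q/2$ and write $L=\log(n+p+m)$. We take $n$ and $N$ even and divide each sample into two equal folds. Let $\widehat\Sigma$ be the second-moment matrix of the first unlabeled fold.

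### 2.2 Construction with Unlimited Computation

Let $\mathcal F$ consist of all functions $F(x)=g(xb)$ with $b\in\mathbb R^p$ and nondecreasing $g:\mathbb R\to[-1,1]$. Define the scores
$$
s_j(x)=\frac{x\widehat\Sigma^{-1}D_j^\top}{(D_j\widehat\Sigma^{-1}D_j^\top)^{1/2}},\quad\text{clipped to }[-4\sqrt L,\,4\sqrt L],
$$
with $s_j=0$ if $\widehat\Sigma$ is singular. Write $\mathbb P_n$ and $\mathbb P_N$ for averages over the second labeled and second unlabeled folds.

**Procedure 1.**

1. Compute a least squares fit $\widehat F\in\mathcal F$ on the first labeled fold. Let $\mathrm{RSS}$ denote the residual sum of squares on the second labeled fold.
2. Let $\mathcal C$ be the set of $b$ for which some $F(x)=g(xb)$ in $\mathcal F$ satisfies
$$
\mathrm{RSS}(F)\le \mathrm{RSS}(\widehat F)+2\log(2/\alpha), \tag{2}
$$
$$
\max_j|\mathbb P_n(s_jY)-\mathbb P_N(s_jF)|\le \sqrt{128L\log(4m/\alpha)/n}. \tag{3}
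$$
3. Return a largest signed set such that, for every $b\in\mathcal C$, at most a fraction $q-\alpha$ of its signs differ from those of $Db$. Return $\emptyset$ if $\mathcal C$ is empty.

Condition (2) is the split likelihood ratio test of Wasserman, Ramdas and Balakrishnan (2020). Step 3 converts a confidence set into an FDP bound, as in Goeman and Solari (2011). Condition (2) confines $F$ to a ball of radius about $r_n$ around the true regression function. The unlabeled data need to be accurate only on this ball, which explains the product $r_n\sqrt{p/N}$.

### 2.3 Construction in Polynomial Time

The second procedure checks low moments in thin slabs, a device from testable learning of halfspaces (Diakonikolas et al., 2023; Gollakota et al., 2023). Let $B=n+p+m+B_0$ and $\varrho=C_0\sqrt{pL/n}$, where $B_0$ and $C_0$ are large constants depending only on $\alpha$. The procedure requires $N\ge B^{60}$. Its purpose is to locate the polynomial-time threshold, and we have not tried to reduce this exponent.

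**Procedure 2.**

1. Change coordinates so that $\widehat\Sigma=I$, and rescale the rows of $D$ to unit length. Compute $\widehat\theta=n^{-1}\sum_iY_iX_i^\top1\{\|X_i\|\le B\}$ from all labeled data. Rotate so that $\widehat\theta$ is a positive multiple of $e_1$, and write $X=(Z,W)$ with $Z\in\mathbb R$.
2. Put $R=4\sqrt{\log B}$ and partition $[-R,R]$ into intervals $I$ with lengths between $B^{-3}/2$ and $B^{-3}$. For each $I$ and each monomial $\chi$ of degree at most four, check that $\mathbb P_N[\chi(W)1\{Z\in I,\|X\|\le B\}]$ is within $B^{-20}$ of the standard normal expectation of $\chi(W)1\{Z\in I\}$.
3. Return $\emptyset$ if $\widehat\Sigma$ is singular, $\widehat\theta=0$, or a check fails. Otherwise return the largest set $S_t=\{j:|D_j\widehat\theta|\ge t\}$, $t>0$, satisfying
$$
\|D_{S_t}\|^2\varrho^2/t^2\le(q-\alpha)|S_t|, \tag{4}
$$
with the signs of $D\widehat\theta$. Matrix norms are operator norms.

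### 2.4 Connections with Model-X Split Knockoffs

If $P_X=\mathcal N(0,\Sigma)$ is known, the average of $Y_iX_i\Sigma^{-1}D_j^\top/\omega_j$ has mean $\delta_j$ and sub-Gaussian summands. A Bonferroni rule then finds all effects above $C\sqrt{\log(2m/q)/n}$ with high probability. This gives the first row of the table.

For a fitted Gaussian law, Cao et al. (2025) ask for a precision matrix error of $o((n\log p)^{-1/2})$. This presupposes normality, and it takes $N\gg np$ with the sample covariance. Their method allows any link, while ours need a monotone one. In return, neither of our procedures relies on a fitted law being correct.

## 3 FDR Control and Selection Power

**Theorem 3.1.** *For every $P_X$, every nondecreasing link and every $D$, Procedures 1 and 2 satisfy $\mathbb P(\mathrm{FDP}>q-\alpha)\le\alpha$. Both are therefore valid at level $q$.*

**Theorem 3.2.** *There is a constant $C$, depending only on $\alpha$, such that the following holds on every Gaussian instance with at least $k$ effects $|\delta_j|\ge\delta$.*

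1. *Procedure 1 makes at least $k$ discoveries and has $\mathrm{FDP}\le q$, with probability at least $1-2\alpha$, if*
$$
\delta\ge CL^{3/2}\left(\frac1{\sqrt n}+r_n\sqrt{\frac{\Lambda_k\,p}{kN}}\right). \tag{5}
$$
2. *Procedure 2 makes at least $k/2$ discoveries and has $\mathrm{FDP}\le q$, with probability at least $1-2\alpha$, if*
$$
\delta\ge C\sqrt{\frac{\Lambda_k\,pL}{kn}}. \tag{6}
$$

The proofs are in Supplementary Material Sections A and B.

*Remark.* Part 1 allows $p\gg n$, a dense $\beta^*$ and a discontinuous link. For bounded $\Lambda$, it reaches the Model-X rate, up to logarithms, once $N\ge p\min(n,p)/k$. The factor $1/k$ comes from the FDR criterion. Ignorance of $P_X$ causes an error of bounded Euclidean length, and this error must be spread over many contrasts before it can raise the FDP.

## 4 Limits of Unlabeled Data

Take $D=(I_m\ \ 0)$ with $m\le p$. Any $D$ of full row rank has this form after a linear change of covariates. Let $p\to\infty$, with $n,N,m,k$ efficiently computable functions of $p$ such that, for some fixed $A$,
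$$
\max(n,p)\le N\le p^A,\qquad 1\le k\le\min(m,n,p/2).
$$
A procedure **misses effects of size $\delta$** if, for each large $p$, there is a probit model with $X\sim\mathcal N(0,I_p)$ and at least $k$ effects $|\delta_j|\ge\delta$ under which
$$
\mathbb P(\widehat S\ne\emptyset)\le3q+o(1).
$$
These instances have $\Lambda=1$.

**Theorem 4.1.** *Every procedure valid at level $q$ misses effects of size*
$$
(\log p)^{-7}\max\left\{\frac1{\sqrt n},\ r_n\sqrt{\frac p{kN}}\right\}.
$$

Thus (5) is sharp up to logarithms. The computational bound rests on the following assumption.

**Assumption (continuous learning with errors, CLWE).** Let $s$ be a uniformly random unit vector in $\mathbb R^d$. Consider independent samples
$$
\bigl(g_i,\ \ 6\sqrt d\,\langle g_i,s\rangle+d^{-c}\zeta_i \bmod 2\pi\bigr),\qquad g_i\sim\mathcal N(0,I_d),\quad\zeta_i\sim\mathcal N(0,1).
$$
For every fixed $c>0$, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing these from samples whose second components are independent and uniform.

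Bruna, Regev, Song and Tang (2021) introduced this problem. They proved that an efficient distinguisher yields efficient quantum algorithms for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Their theorem covers inverse-polynomial noise and polynomially bounded frequencies of at least $2\sqrt d$. In their normalization our frequency is $6\sqrt{d/(2\pi)}>2\sqrt d$. Gupte, Vafa and Vaikuntanathan (2022) gave a classical reduction from ordinary learning with errors. As is customary, we suppress finite-precision issues.

**Theorem 4.2.** *Assume CLWE and fix $\epsilon\in(0,1)$. Every polynomial-time procedure valid at level $q$ misses effects of size*
$$
p^{-\epsilon}\,r_n/\sqrt k,
$$
*however large the exponent $A$ is.*

Both theorems are proved in Supplementary Material Section C. For $n\ge p$, Theorem 4.2 matches (6). For $n<p$ and $\Lambda=1$, it matches the largest size that $k$ effects can have, which is at most $k^{-1/2}$.

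**Example: Knockoffs from a Learned Distribution.** Consider any polynomial-time method that learns $P_X$, runs diagnostics, and applies Model-X Knockoffs or Model-X Split Knockoffs. When $m\le p/2$, the proof of Theorem 4.2 uses only the ordinary FDR, and it gives $q$ in place of $3q$. Suppose the method makes a discovery with probability tending to one, uniformly over the probit models of that theorem. Then, under CLWE, its worst-case ordinary FDR tends to one. The responses in the proof are binary, so knockoffs built from the true $P_X$ would remain valid.

*Remark.* The hard distributions carry two ripples along the index $X\beta^*$. One lies in the link and is shallow enough to preserve monotonicity. The other lies in the conditional law of the null covariates. Their product imitates a linear effect, as in the lower bounds of Robins et al. (2009). The difficulty is that a monotone link reveals much of $\beta^*$, which must serve as the cryptographic secret. We therefore place the secret in the posterior uncertainty that remains about $\beta^*$. Related Gaussian decompositions are used for lattice problems with leaked secrets (Brakerski and Döttling, 2020).

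## 5 Conclusion

In monotone single-index models, a polynomial amount of unlabeled data contains enough information to replace the Model-X assumption. Under CLWE, an efficient procedure cannot extract that information. The gap is largest for a single signal and closes as $k$ approaches $\min(n,p)$.

Our power guarantees concern Gaussian covariates, and the logarithmic factors are not sharp. The two procedures establish thresholds and are not meant for routine use. We leave open how few unlabeled observations suffice to attain (6) in polynomial time.

## References

- Balabdaoui, F., Durot, C. and Jankowski, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli*.
- Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scand. J. Statist.*
- Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.*
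- Barber, R. F. and Candès, E. J. (2019). A knockoff filter for high-dimensional selective inference. *Ann. Statist.*
- Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.*
- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *JRSS B*.
- Brakerski, Z. and Döttling, N. (2020). Hardness of LWE on general entropic distributions. *EUROCRYPT*.
- Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*.
- Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC*.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression. *Ann. Statist.*
- Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold. *JRSS B*.
- Cao, Y., Lin, H., Sun, X. and Yao, Y. (2025). Gold after randomized sand: Model-X Split Knockoffs for controlled transformation selection. arXiv:2507.01732.
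- Cao, Y., Sun, X. and Yao, Y. (2024a). Controlling the false discovery rate in transformational sparsity: Split Knockoffs. *JRSS B*.
- Cao, Y., Sun, X. and Yao, Y. (2024b). Split Knockoffs for multiple comparisons. *JASA*.
- Diakonikolas, I., Gao, C., Kane, D. M. and Luo, Y. (2026). Adaptive robust confidence sets in high dimensions. arXiv:2610.15723.
- Diakonikolas, I., Kane, D. M., Kontonis, V., Liu, S. and Zarifis, N. (2023). Efficient testable learning of halfspaces with adversarial label noise. arXiv:2303.05485.
- Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.*
- Gollakota, A., Klivans, A. R., Stavropoulos, K. and Vasilyan, A. (2023). An efficient tester-learner for halfspaces. arXiv:2302.14853.
- Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE. *FOCS*.
- Hore, R., Soloff, J. A., Barber, R. F. and Samworth, R. J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.
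- Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.*
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.*
- Rubinfeld, R. and Vasilyan, A. (2023). Testing distributional assumptions of learning algorithms. *STOC*.
- Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*
- Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.
- Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *PNAS*.

# Supplementary Material

Constants $C$ may change from line to line and depend at most on $\alpha$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

## A Proof of Theorems 3.1 and 3.2 for Procedure 1

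### A.1 FDR Control

Let $F^*(x)=f(x\beta^*)$. Condition on the first labeled fold and on the covariates of the second. The errors $\xi_i=Y_i-F^*(X_i)$ are independent and centered, and each lies in an interval of length two. Hence $\mathbb Ee^{t\xi_i}\le e^{t^2/2}$. With $t_i=\widehat F(X_i)-F^*(X_i)$,
$$
\tfrac12\{\mathrm{RSS}(F^*)-\mathrm{RSS}(\widehat F)\}=\sum_i(t_i\xi_i-t_i^2/2).
$$
By Markov's inequality, $F^*$ violates (2) with probability at most $\alpha/2$.

Given $\widehat\Sigma$, the difference $\mathbb P_n(s_jY)-\mathbb P_N(s_jF^*)$ is centered and sub-Gaussian with variance proxy $16L(2/n+2/N)\le64L/n$. By a union bound, $F^*$ violates (3) with probability at most $\alpha/2$.

When $F^*$ satisfies both conditions, $\beta^*\in\mathcal C$, and so $\mathrm{FDP}\le q-\alpha$. ∎

### A.2 Selection Power

After changing coordinates and rescaling rows, assume $\Sigma=I$ and $\|D_j\|=1$. Write $\|\cdot\|_P$ for the $L^2(P_X)$ norm, and set
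$$
H=(p+\sqrt n)L,\qquad \eta=\min\{1,\sqrt{H/n}\},\qquad \zeta=n^{-1/2}+\eta\sqrt{LH/N}.
$$
If $p\ge\sqrt n$, then $\eta\sqrt{LH/N}\le2L^{3/2}r_n\sqrt{p/N}$. Otherwise it is at most $2L^{3/2}/\sqrt n$. So (5) implies
$$
\delta\ge C'\bigl(L/\sqrt n+\zeta\sqrt{\Lambda_k/k}\bigr), \tag{7}
$$
where $C'$ may be taken as large as needed.

Fix a set $S$ of $k$ indices with $|\delta_j|\ge\delta$. We have $\|D_S\|^2\le\Lambda_k$ and $\|\theta^*\|\le1$, so $k\delta^2\le\Lambda_k$ and hence $\zeta\le1/C'$. Since $\eta^2\ge\min(1,H/N)$, the ratio $H/N$ is as small as needed, and $H/N\le\eta^2$.

The events used below hold together with probability at least $1-\alpha$ for suitable constants. The first is the standard bound $\|\widehat\Sigma-I\|\le C\sqrt{p/N}\le1/2$.

**Step 1: brackets.** We construct at most $e^{CH}$ pairs $F_-\le F_+$, with values in $[-1,1]$ and $\|F_+-F_-\|_P^2\le C/n$, that bracket $\mathcal F$. For fixed dimension, see Balabdaoui, Durot and Jankowski (2019).

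Write $F(x)=g(xb)$ with $\|b\|=1$. Let $b_0$ be the nearest point in a $\{n(n+p)\}^{-1}$-net of the sphere. Suppose $\|x\|\le n+p$ and $xb_0\in[i/n,(i+1)/n)$. Define $F_-(x)$ by rounding $g((i-1)/n)$ down, and $F_+(x)$ by rounding $g((i+2)/n)$ up, to multiples of $1/\lceil\sqrt n\rceil$. For $\|x\|>n+p$, set $F_\pm(x)=\pm1$. Then $F_-\le F\le F_+$.

There are $e^{CpL}$ choices of $b_0$ and $e^{C\sqrt nL}$ choices of the two rounded monotone sequences. Each slab has probability at most $1/n$, the total increase of $g$ is at most two, and $\mathbb P(\|X\|>n+p)\le1/n$. This gives the bound on the width.

**Step 2: localization.** For $a=1,2$, let $\mathcal L_a(F)$ be the sum of $(Y_i-F(X_i))^2-(Y_i-F^*(X_i))^2$ over labeled fold $a$. Each summand is bounded by four, has mean $\|F-F^*\|_P^2$, and has variance at most $16\|F-F^*\|_P^2$. Bernstein's inequality and a union bound give
$$
\bigl|\mathcal L_a(F)-\tfrac n2\|F-F^*\|_P^2\bigr|\le\tfrac n4\|F-F^*\|_P^2+CH \tag{8}
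$$
for every lower bracket $F=F_-$. They also give $\sum_i(F_+-F_-)(X_i)\le CH$ for every pair.

Replacing $F_-$ by a function in its bracket changes $\mathcal L_a$ by at most $CH$, and changes $n\|F-F^*\|_P^2$ by at most $C\sqrt n$. Thus (8) holds on all of $\mathcal F$.

Since $\mathcal L_1(\widehat F)\le0$, we get $\|\widehat F-F^*\|_P^2\le CH/n$ and then $\mathcal L_2(\widehat F)\le CH$. Every $F$ satisfying (2) therefore has $\|F-F^*\|_P\le C\eta$.

**Step 3: the unlabeled averages.** Let $\|v\|=1$, and let $\chi$ satisfy $|\chi|\le2$ and $\|\chi\|_P\le C\eta$. Apply Hölder's inequality with exponent $2L$ on the Gaussian factor, and use $\eta^2\ge1/n$. For integers $\nu\ge2$,
$$
\mathbb E|Xv\,\chi(X)|^\nu\le2^{\nu-2}\,\mathbb E[|Xv|^\nu\chi^2]\le\nu!\,(C\sqrt L)^\nu\eta^2 .
$$
By Bernstein's inequality, the unlabeled averages of $Xv\,\chi$ and $|Xv|\chi$ are within
$$
C\sqrt L\,\bigl(\eta\sqrt{H/N}+H/N\bigr)\le C\zeta
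$$
of their means, simultaneously over any fixed family of $e^{CH}$ pairs $(v,\chi)$.

Take $v$ in a $1/2$-net of the sphere. Take for $\chi$ all bracket widths, and all differences $F_--F^*$ of norm at most $C\eta$. Since $\mathbb E[|Xv|(F_+-F_-)]\le C/\sqrt n$, every $F$ satisfying (2) obeys
$$
\|(\mathbb P_N-\mathbb E)\,X^\top(F-F^*)\|\le C\zeta .
$$
For $F(x)=g(xb)$, we have $\mathbb E(X^\top F)=cb$ with $c\ge0$. Also $\|cb-\theta^*\|\le\|F-F^*\|_P\le C\eta$. Together with the bound on $\widehat\Sigma$, this gives
$$
\widehat\Sigma^{-1}\mathbb P_NX^\top(F-F^*)=cb-\theta^*+e_F,\qquad\|e_F\|\le C\zeta. \tag{9}
$$

**Step 4: counting signs.** Given $\widehat\Sigma$, each unclipped score is normal with variance at most two. Its expected absolute clipping error is at most $Ce^{-4L}$. By Markov's inequality, the $\mathbb P_N$-average of this error is at most $C/n$ for all $j$ simultaneously.

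Now add the event of Section A.1, at a further cost of $\alpha$. Let $b\in\mathcal C$, with associated function $F$. Both $F$ and $F^*$ satisfy (3). Subtracting and using (9),
$$
|D_j(cb-\theta^*+e_F)|\le CL/\sqrt n\le\delta/2\quad\text{for all }j.
$$
If $j\in S$ and $\mathrm{sign}(D_jb)\ne\mathrm{sign}(\delta_j)$, then $|D_j(cb-\theta^*)|\ge\delta$, so $|D_je_F|\ge\delta/2$. By (7), there are at most $4\Lambda_k\|e_F\|^2/\delta^2\le\alpha k$ such indices.

Since $\alpha\le q-\alpha$, the set $S$ with its true signs meets the requirement in Step 3 of the procedure. Hence $|\widehat S|\ge k$. ∎

## B Proof of Theorems 3.1 and 3.2 for Procedure 2

**Lemma B.1.** *Let $T$ be integrable with $M=\mathbb E|T-\mathbb ET|>0$, and let $f$ be bounded and nondecreasing. If $|t-\mathbb ET|\le M/4$, then*
$$
|\mathbb Ef(T)-f(t)|\le4\,\mathrm{Cov}(f(T),T)/M.
$$

*Proof.* Assume $\mathbb ET=0$. Up to a constant, $f$ is a positive mixture of indicators of upper half-lines $J$, so it suffices to treat $f=1_J$. If $t\notin J$ and $\mathbb P(T\in J)>0$, then
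$$
\mathbb E(T\mid T\in J)\ge\mathbb E(T\mid T>t)\ge\mathbb E[T1\{T>t\}]\ge M/2-|t|\ge M/4.
$$
Multiply by $\mathbb P(T\in J)$. If $t\in J$, apply the same argument to $-T$ and the reflected complement of $J$. ∎

### B.1 FDR Control

Work in the coordinates of the procedure. Let $\widetilde X=X1\{\|X\|\le B\}$ and $\theta=\mathbb E(Y\widetilde X^\top)=(\theta_1,\theta_\perp)$. By Markov's inequality,
$$
\|\widehat\theta-\theta\|^2\le2\,\mathbb E\|\widetilde X\|^2/(\alpha n)
$$
with probability at least $1-\alpha/2$. There are at most $B^9$ checks. Each averages a function bounded by $B^4$ over a fold independent of $(\widehat\Sigma,\widehat\theta)$. By Hoeffding's inequality, all these averages are within $B^{-21}$ of their means with probability at least $1-\alpha/2$. Assume that both events hold and that the checks pass.

Write $\mathbb E_I$ for expectation given the cell $\{Z\in I,\|X\|\le B\}$. Let $\pi_I\ge B^{-12}$ be the standard normal mass of $I$. The checks imply the following.

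- Each cell has probability $\pi_I\{1+O(B^{-8})\}$, and the mass outside all cells is $O(B^{-8})$.
- For every unit $v$, the first four moments of $Wv$ under $\mathbb E_I$ are within $O(B^{-6})$ of the standard normal moments. This uses $\|v\|_1^4\le p^2$.

In particular, $\mathbb E\|\widetilde X\|^2\le2p$, so $\|\widehat\theta-\theta\|\le C\sqrt{p/n}$. By Hölder's inequality,
$$
\mathbb E_I|Wv|\ge\{\mathbb E_I(Wv)^2\}^{3/2}\{\mathbb E_I(Wv)^4\}^{-1/2}\ge0.57.
$$

Let $b=\beta^*/\|\beta^*\|$ and rescale $f$ accordingly. If $\beta^*=0$, take $f$ constant and $b=-e_1$. We claim that
$$
\theta_1\|b-e_1\|\le CR\,(\|\theta_\perp\|+1/B). \tag{10}
$$
We may assume $\theta_1>0$. Write $b=(a,\Delta v)$ with $\Delta\ge0$ and $\|v\|=1$, and put $T=Xb$. If $a>0$, then $\|b-e_1\|\le2\Delta$.

*Case $\Delta<1/B$.* If $a>0$, then (10) follows from $\theta_1\le C$. Suppose $a<0$. Given $\|X\|\le B$, the covariance of $f(T)$ and $T$ is nonnegative. Hence $\theta^\top b\ge-|\mathbb E\widetilde Xb|\ge-C/B$. Since $a\le-1/2$, this gives $\theta_1\le C(\|\theta_\perp\|+1/B)$.

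*Case $\Delta\ge1/B$.* Put $\Gamma_I=\mathrm{Cov}_I(f(T),T)/\Delta\ge0$ and $\Gamma=\sum_I\pi_I\Gamma_I$. Each $I$ has length at most $B^{-3}$, so $\Gamma_I=\mathbb E_I[f(T)Wv]+O(B^{-2})$. Therefore
$$
\Gamma\le\|\theta_\perp\|+C/B.
$$
Moreover, $\mathbb E_I|T-\mathbb E_IT|\ge\Delta/2$, and $|\mathbb E_IT-az|\le\Delta/16$ for $z\in I$. Lemma B.1 yields
$$
|\mathbb E_If(T)-f(az+x)|\le8\Gamma_I\qquad(z\in I,\ |x|\le\Delta/16). \tag{11}
$$
Let $G$ be standard normal. Take $x=0$ in (11) and integrate against $z\varphi(z)$ over $[-R,R]$. This gives
$$
\theta_1\le\mathbb E[Gf(aG)]+8R\Gamma+C/B.
$$
If $a\le0$, the expectation is nonpositive and (10) follows. If $0<a\le1$, use $\mathbb P(|aG-t|<\Delta/16)\ge\Delta\varphi(t/a)/9$, and then (11) at $x=\pm\Delta/16$:
$$
\begin{aligned}
\mathbb E[Gf(aG)]=\int\varphi(t/a)\,df(t)&\le\frac9\Delta\,\mathbb E\bigl[f(aG+\Delta/16)-f(aG-\Delta/16)\bigr]\\
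&\le\frac C\Delta(\Gamma+B^{-8}).
\end{aligned}
$$
This proves (10).

Since $\widehat\theta=\|\widehat\theta\|e_1$, both $\|\theta_\perp\|$ and $|\theta_1-\|\widehat\theta\||$ are at most $C\sqrt{p/n}$. For large $C_0$, (10) gives $\|\widehat\theta\|\,\|b-e_1\|\le\varrho$. So some nonnegative multiple of $\beta^*$ lies within $\varrho$ of $\widehat\theta$. This includes $\beta^*=0$, where the inequality reads $2\|\widehat\theta\|\le\varrho$.

Each $S_t$ therefore contains at most $\|D_{S_t}\|^2\varrho^2/t^2$ wrong signs. By (4), $\mathrm{FDP}\le q-\alpha$. ∎

### B.2 Selection Power

On a Gaussian instance, the covariance after whitening is within $B^{-27}$ of $I$ in Frobenius norm, with probability at least $1-\alpha$. The law of $X$ is then within $CB^{-27}$ of $\mathcal N(0,I)$ in total variation, and truncation at $B$ has an exponentially small effect. So on the events of Section B.1, all checks pass and $\|\widehat\theta-\theta^*\|\le\varrho$. Also $|D_j\theta^*|\ge|\delta_j|/2$, and $\|D_S\|^2\le2\Lambda_{|S|}$ for every $S$.

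Take $t=\delta/4$. At most $2\Lambda_k\varrho^2/t^2$ of the $k$ signals lie outside $S_t$, so (6) gives $|S_t|\ge k/2$. Then $\|D_{S_t}\|^2/|S_t|\le4\Lambda_k/k$, and (6) implies (4). ∎

## C Proof of Theorems 4.1 and 4.2

Put $\ell=\log p$, $p_2=\lfloor p/2\rfloor$, $\tau=1/(\ell\sqrt{n\vee p})$ and $d=\lceil p^\epsilon\rceil$. Note that $\tau\sqrt p=r_n/\ell$. The two theorems use one construction, with the parameters
$$
\begin{aligned}
&\text{Theorem 4.1:}&& w=r_n/\ell^2,&&\kappa=\sqrt{p/N}/\ell^2,\\
&\text{Theorem 4.2:}&& w=\tau\sqrt{p_2}/(12\sqrt d),&&\kappa=1/\ell^2 .
\end{aligned}
$$
In both cases $h=w/\ell^2$ and $\rho=h\kappa$. All statements below are for large $p$.

### C.1 A Correlated Normal Pair from a Random Phase

Let $H_l$ be the Hermite polynomials, orthonormal under $\varphi$. The identity $\sqrt{l!}\,H_l(x)=\mathbb E(x+\mathrm iG)^l$, for standard normal $G$, gives $|H_l(x)|\le(1+|x|)^l$.

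Let $\bar\varphi$ be the standard normal density conditioned on $[-\ell,\ell]$, and let $\widetilde H_l=H_l-\int H_l\bar\varphi$. For $0\le t\le\ell^{-2}$, define
$$
K^t_\phi(dx)=\{1+a_t(x,\phi)\}\bar\varphi(x)\,dx,\qquad a_t(x,\phi)=\sqrt2\sum_{l\ge1}t^l\widetilde H_l(x)\cos(l\phi).
$$
For a function of $\phi$ with Fourier coefficients $c_l$, consider the norm $\sum_l2^{|l|}|c_l|$, written $\|\cdot\|_*$. It is submultiplicative, and it bounds both the function and its derivative. For $|x|\le\ell$,
$$
\|a_t(x,\cdot)\|_*\le Ct\ell. \tag{12}
$$
Hence $K^t_\phi$ is a probability measure, and it is Lipschitz in $\phi$ in total variation.

The average of $K^\kappa_\phi\otimes K^h_\phi$ over a uniform $\phi$ has density
$$
\bar\varphi(x)\bar\varphi(y)\Bigl\{1+\sum_{l\ge1}\rho^l\widetilde H_l(x)\widetilde H_l(y)\Bigr\}. \tag{13}
$$
By Cauchy–Schwarz, $\|\widetilde H_l\bar\varphi-H_l\varphi\|_{L^1}\le Ce^{-\ell^2/4}$ uniformly in $l\ge1$. By Mehler's expansion, (13) is therefore within $Ce^{-\ell^2/4}$, in total variation, of the standard bivariate normal law with correlation $\rho$.

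### C.2 Two Families of Distributions

Split $X=(X',X'')$ with $X''\in\mathbb R^{p_2}$. Let $e$ be the unit row vector in the first block whose first $k$ entries equal $k^{-1/2}$. Given $u\in\mathbb R^{p_2}$, set
$$
X''\sim\mathcal N(0,I),\qquad X'=Ue+V,\qquad Y=\mathrm{sign}(X''u+\xi_0+\xi_1).
$$
Here $V\sim\mathcal N(0,I-e^\top e)$ and $\xi_0\sim\mathcal N(0,1)$ are independent of each other and of $(X'',U,\xi_1)$. The two families differ only in the law of $(U,\xi_1)$.

**The probit law $P_u$.** The pair $(U,\xi_1)$ is standard bivariate normal with correlation $\rho$, independent of $X''$. Then $X\sim\mathcal N(0,I_p)$, and $Y$ follows a probit model with $\beta^*=(\rho e^\top,u)$. For $j\le k$ and $\|u\|\le1$,
$$
\delta_j=\sqrt{\frac{2}{\pi(2+\|u\|^2)}}\,\frac\rho{\sqrt k}\ge\frac{\rho}{3\sqrt k}. \tag{14}
$$

**The null law $Q_u$.** Given $X''$, the pair $(U,\xi_1)$ has law $K^\kappa_\phi\otimes K^h_\phi$ with $\phi=X''u/w$. Since this is a product law, (1) holds with $\beta^*=(0,u)$ and
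$$
f(t)=2\int\Phi(t+x)\,K^h_{t/w}(dx)-1 .
$$
We check that $f$ is increasing. Because $\int\partial_\phi a_h\,\bar\varphi=0$,
$$
\tfrac12f'(t)=\int\varphi(t+x)K^h_{t/w}(dx)+\frac1w\int\{\Phi(t+x)-\Phi(t)\}\,\partial_\phi a_h(x,t/w)\,\bar\varphi(x)\,dx .
$$
The Mills ratio bound gives $\int_s^\ell\bar\varphi\le\sqrt{\pi/2}\,\bar\varphi(s)$ for $0\le s\le\ell$. By symmetry and Fubini's theorem,
$$
\int|\Phi(t+x)-\Phi(t)|\,\bar\varphi(x)\,dx\le\sqrt{\pi/2}\int\varphi(t+x)\bar\varphi(x)\,dx.
$$
So (12) yields
$$
\tfrac12f'(t)\ge(1-Ch\ell-Ch\ell/w)\int\varphi(t+x)\bar\varphi(x)\,dx>0.
$$
Thus $Q_u$ belongs to our model, and every coefficient in the first block is zero under it.

Let $\bar P$ and $\bar Q$ be the laws of all labeled and unlabeled data when $u\sim\mathcal N(0,\tau^2I)$.

### C.3 Simulation from Hidden Phases

Consider pairs $(G_i,\phi_i')$, $i\le n+N$, with independent rows $G_i\sim\mathcal N(0,I_{p_2})$. There are two cases.

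- *Planted:* $\phi_i'=G_iu'/w \bmod 2\pi$, for an unobserved $u'\sim\mathcal N(0,\tau^2I/2)$ independent of the rows.
- *Uniform:* the $\phi_i'$ are independent and uniform, independently of the rows.

**Lemma C.1.** *A polynomial-time randomized map sends the planted case to $\bar Q$ and the uniform case to $\bar P$, each within $o(1)$ in total variation.*

*Proof.* Let $\mathbf G$ contain the first $n$ rows. With probability $1-o(1)$, $\|\mathbf G\|^2\le9(n\vee p)$. On this event,
$$
\Omega:=(\tau^{-2}I+\mathbf G^\top\mathbf G)^{-1}\succeq\frac{\tau^2}{1+9/\ell^2}\,I\succeq\frac{\tau^2}2I. \tag{15}
$$
Outside this event the map may return anything. On it, draw
$$
Y^0\sim\mathcal N(0,I_n+\tau^2\mathbf G\mathbf G^\top),\qquad \widehat u\sim\mathcal N(\Omega\mathbf G^\top Y^0,\ \Omega-\tau^2I/2).
$$
Set $\phi_i=\phi_i'+G_i\widehat u/w$ and draw $(U_i,\xi_{1i})\sim K^\kappa_{\phi_i}\otimes K^h_{\phi_i}$ independently. Output $X_i''=G_i$ and $X_i'=U_ie+V_i$, with fresh $V_i$. For $i\le n$, also output $Y_i=\mathrm{sign}(Y_i^0+\xi_{1i})$.

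In the planted case, put $u=\widehat u+u'$. Given all rows and $Y^0$, this vector has law $\mathcal N(\Omega\mathbf G^\top Y^0,\Omega)$. That is the posterior in the linear model
$$
u\sim\mathcal N(0,\tau^2I),\qquad Y^0=\mathbf Gu+\xi_0, \tag{16}
$$
and $Y^0$ was drawn from the marginal law of the same model. So $(u,Y^0)$ follows (16), with $u$ independent of the rows. Since $\phi_i=G_iu/w \bmod 2\pi$, the output follows $\bar Q$.

In the uniform case, the $\phi_i$ are independent and uniform given the rows and $Y^0$. The pairs $(U_i,\xi_{1i})$ are then independent draws from (13). Replacing them by bivariate normal pairs costs $C(n+N)e^{-\ell^2/4}=o(1)$ and produces $\bar P$. ∎

### C.4 Statistical Indistinguishability

**Lemma C.2.** *With the parameters of Theorem 4.1, $\mathrm{TV}(\bar P,\bar Q)\to0$.*

*Proof.* We first show that the simulation needs only very noisy phases. Let $o_i=(U_i,\xi_{1i})$ for labeled observations and $o_i=U_i$ for unlabeled ones. By (12) and submultiplicativity, the density of $o_i$ given $\phi$, relative to its phase average, has the form
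$$
1+\sum_{l\ne0}\psi_l(o)e^{\mathrm il\phi},\qquad\sum_{l\ne0}2^{|l|}|\psi_l(o)|\le\eta_i .
$$
Here $\eta_i=C\ell(h+\kappa)$ for labeled observations and $\eta_i=C\ell\kappa$ for unlabeled ones. Thus $\eta_i\le1/2$ and $\Xi:=\sum_i\eta_i^2\le Cp/\ell^2$. Each $\psi_l$ has mean zero under the phase average, because the density integrates to one for every $\phi$.

Let $z_i$ be independent angles with density $(2\pi)^{-1}\{1+\eta_i\sum_{l\ne0}2^{-|l|}e^{\mathrm ilz}\}$. Given $\phi_i+z_i$, draw $o_i$ with relative density
$$
1+\eta_i^{-1}\sum_{l\ne0}2^{|l|}\psi_l(o)e^{\mathrm il(\phi_i+z_i)}.
$$
This is nonnegative and integrates to one. Averaging over $z_i$ recovers the required law. So it suffices to compare the two laws of $(G_i,\phi_i'+z_i)_i$.

Let $u''$ be an independent copy of $u'$. Integrate first over the phases and then over the rows. The second moment of the likelihood ratio under the uniform law equals
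$$
\mathbb E\prod_i\Bigl\{1+\eta_i^2\sum_{l\ne0}4^{-|l|}e^{-l^2\|u'-u''\|^2/(2w^2)}\Bigr\}\le\mathbb E\exp\bigl\{\Xi\, e^{-\|u'-u''\|^2/(2w^2)}\bigr\}.
$$
Except with probability $e^{-p_2/16}$, we have $\|u'-u''\|^2\ge p_2\tau^2/2\ge\ell^2w^2/5$. The second moment is therefore at most
$$
\exp(\Xi e^{-\ell^2/10})+e^{\Xi-p_2/16}=1+o(1).
$$
Lemma C.1 completes the proof. ∎

### C.5 Computational Indistinguishability

**Lemma C.3.** *Assume CLWE. With the parameters of Theorem 4.2, every polynomial-time test between $\bar P$ and $\bar Q$ has advantage $o(1)$.*

*Proof.* Take $n+N$ CLWE samples $(g_i,y_i)$ in dimension $d$. This number is polynomial in $d$. Choose $c$ so that $(n+N)d^{-c}\to0$.

Draw $\lambda$ with the law of $\|u'\|/w$. With probability $1-o(1)$,
$$
\lambda\ge\tau\sqrt{p_2}/(2w)=6\sqrt d.
$$
Draw a Haar orthogonal matrix $O$ of order $p_2$ and independent rows $g_i'\sim\mathcal N(0,I_{p_2-d})$. Set
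$$
G_i=(g_i,g_i')O^\top,\qquad\phi_i'=y_i+\sqrt{\lambda^2-36d}\;g'_{i1}\bmod2\pi .
$$
Uniform $y_i$ give the uniform case. Otherwise, define
$$
u'=w\,O\,\bigl(6\sqrt d\,s,\ \sqrt{\lambda^2-36d},\ 0,\dots,0\bigr)^\top .
$$
This vector has length $w\lambda$ and an independent uniform direction, so its law is $\mathcal N(0,\tau^2I/2)$ up to the exceptional event above. Given $(O,s,\lambda)$, the $G_i$ are independent standard normal rows. They are therefore independent of $u'$. Finally,
$$
\phi_i'=G_iu'/w+d^{-c}\zeta_i \bmod 2\pi.
$$
By the Lipschitz property following (12), the noise changes the output law in Lemma C.1 by at most $C(n+N)d^{-c}=o(1)$. Composing these maps with a test between $\bar P$ and $\bar Q$ gives a polynomial-time CLWE distinguisher with the same advantage, up to $o(1)$. ∎

### C.6 Completion of the Proofs

Let $J'$ and $J''$ be the numbers of discoveries in the first and second blocks, each divided by $|\widehat S|\vee1$. Then $J'+J''=1\{\widehat S\ne\emptyset\}$.

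**First block.** Under $Q_u$, every discovery in this block is false, so $\mathbb E_{\bar Q}J'\le q$. Apply Lemma C.2 or C.3 to the test that outputs one with probability $J'$. This gives $\mathbb E_{\bar P}J'\le q+o(1)$. If $m\le p/2$, then $J''=0$, and only the ordinary FDR has been used.

**Second block.** Under $\bar P$, the data are conditionally independent of $u$ given $(\mathbf G,Y^0)$ from (16). The posterior of $u$ is $\mathcal N(\bar u,\Omega)$ with $\bar u=\Omega\mathbf G^\top Y^0$. Given $\mathbf G$, each $\bar u_j$ is centered normal with variance $\tau^2-\Omega_{jj}$, which is at most $9\tau^2/\ell^2$ by (15). Hence
$$
\max_j|\bar u_j|/\sqrt{\Omega_{jj}}=O_P(\ell^{-1/2}).
$$
With probability $1-o(1)$, every sign reported in this block is thus wrong with conditional probability at least $1/2-o(1)$. Validity under each $P_u$ gives $\mathbb E_{\bar P}J''\le2q+o(1)$.

Adding the two bounds gives $\bar P(\widehat S\ne\emptyset)\le3q+o(1)$. Since $\|u\|\le1$ with probability $1-o(1)$, the same bound holds under some $P_u$ with $\|u\|\le1$. In the two cases,
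$$
\rho=r_n\sqrt{p/N}\,\ell^{-6}\qquad\text{and}\qquad\rho\asymp r_n\,p^{-\epsilon/2}\ell^{-5}.
$$
By (14), this proves Theorem 4.2 and the second term of Theorem 4.1.

**The term $n^{-1/2}$.** Let $X\sim\mathcal N(0,I_p)$ and $Y=\mathrm{sign}(X\beta^*+\xi_0)$. Give the first $k$ coefficients independent uniform values $\pm t$, where $t=1/(\ell\sqrt n)$, and set the others to zero. Since $k\le n$, these $k$ effects have size at least $t/2$.

Let $\mathbf x_j$ be column $j$ of the labeled design. Condition on the covariates, the latent responses $X_i\beta^*+\xi_{0i}$, and all coefficients except $\beta^*_j$, where $j\le k$. The posterior log-odds for its sign are
$$
2t\,\bigl(\mathbf x_j^\top\xi_0+\beta_j^*\|\mathbf x_j\|^2\bigr),
$$
which is $o_P(1)$ uniformly in $j\le k$. So, outside an event of probability $o(1)$, each reported sign is wrong with conditional probability at least $1/2-o(1)$. Discoveries with $j>k$ are always false. Summing over $j$ with weights $1/(|\widehat S|\vee1)$, validity gives $\mathbb P(\widehat S\ne\emptyset)\le2q+o(1)$ on average over the signs, and hence for some choice of signs. ∎
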